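# An elementary proof of the model selection bound for the mean function of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized least-squares estimator of the mean of a random field whose realizations are observed, with noise, at random design points. Comte, Duval, Kassi and Patilea recently proved an oracle inequality for this estimator, using Talagrand's inequality twice and comparing the empirical and integrated norms over a whole collection of models. We give a short proof that needs neither tool. Exchanging design points within pairs replaces the dependent part of the error by a vector with independent random signs, after which only squared norms of orthogonal projections in $\mathbb R^N$ have to be bounded. The estimator and the penalty are unchanged, the constants are explicit, and several assumptions can be dropped.

**MSC2020 subject classifications:** Primary 62G05, 62R10; secondary 60E15

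**Keywords:** Adaptive least-squares. Functional data. Oracle inequality. Symmetrization.

## 1 Introduction

This paper concerns the adaptive estimation of the mean function of a random field on $\mathcal T=[0,1]^d$. There are $n$ independent realizations of the field. The $i$-th one is measured with error at $N_i$ random points, which gives $N=\sum_iN_i$ observations. Pooling them yields a regression model in which the errors attached to one realization are dependent.

The optimal rates for $d=1$ go back to [5]. Comte, Duval, Kassi and Patilea [8] brought the model selection methods of [4, 2, 3] to this problem, together with the stability condition of [7]. Their main result, [8, Theorem 3], says that a penalty proportional to the dimension divided by $N$ achieves the bias–variance trade-off, with no regularity condition on the fields. Their adaptive rates for random design follow from it, and we know of no other proof of this theorem. For related problems, see [20, 16] on oracle inequalities for neural networks with repeated measurements, and [9] on model selection under common noise.

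The difficulty is that one cannot simply condition on the design. The conditional covariance matrix of the errors can have spectral radius of order $\max_iN_i$, and a direct fixed design analysis puts this factor in the penalty; see [6, Section 3.2] for Gaussian errors. The proof in [8] therefore treats the fields as an empirical process indexed by a ball for the integrated norm. It applies Talagrand's inequality [15] to this process, and again to the measurement errors after truncating them. To return to the empirical norm, it introduces an auxiliary collection of models that must contain the data-driven one, and compares the two norms on all its members through the matrix Chernoff inequality [19].

We show that one can condition on the design after all, provided that the design points are first exchanged at random within pairs. This changes neither the law of the design nor the set of observed locations. On the fields, centered at their weighted average, it acts through independent changes of sign, and the inequality $\cosh x\le e^{x^2/2}$ is then enough. The measurement errors only require the variance of a quadratic form. Talagrand's inequality, the truncation, the comparison of norms and the auxiliary collection all disappear. A one-sided eigenvalue bound remains, for a single model, to check that this model is available to the procedure. We prove it in a few lines from the Golden–Thompson trace inequality, which is the only result we quote.

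The individual devices are known. Symmetrization of randomly permuted sums is due to Dümbgen [10]. Kim, Balakrishnan and Wasserman [14, Section 6] combine exchanges within pairs with Hoeffding's averaging argument [12] to study permutation tests. The centering of the fields already appears, in integrated form, in the proof of [8, Lemma 5]. We bound a quadratic form by Gaussian integration as in [13], and the smallest eigenvalue by the method of Ahlswede and Winter [1]. The deterministic step is the standard one in model selection; see [2], or [17] for regression with Rademacher errors. Our contribution is the observation that the exchanges can be made inside the design-dependent least-squares projections, which reduces the theorem to a fixed design computation.

Section 2 describes the procedure and states the theorem. Section 3 contains the symmetrization argument and the proof of the theorem. Two short lemmas are proved in the Appendix.

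### Notation and definitions

For vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. For a function $h$ on $\mathcal T$ and $\mathbf t\in\mathcal T^N$, we write $h(\mathbf t)=(h(t_q))_{q\le N}\in\mathbb R^N$ and $\|h\|_\infty=\sup_{\mathcal T}|h|$. The Loewner order on symmetric matrices is $\preceq$, and $\|A^{-1}\|_{\rm op}=\infty$ when $A$ is singular. Finally, $x_+=x\vee0$.

## 2 Independent random design

### 2.1 Model and projection estimator

We observe the pairs $(Y_{i,j},T_{i,j})$, where
$$
Y_{i,j}=g(T_{i,j})+X_i(T_{i,j})+\sigma_\varepsilon(T_{i,j})\varepsilon_{i,j},\qquad 1\le j\le N_i,\quad 1\le i\le n. \tag{1}
$$
The $N_i$ are non-random and $N\ge2$. We number the pairs $(i,j)$ by a single index $q\in\{1,\dots,N\}$, and set $\mathbf T=(T_q)$ and $\mathbf Y=(Y_q)$.

**Assumption 1.** *The families $\{X_i\}$, $\{\varepsilon_q\}$ and $\{T_q\}$ are independent. Moreover:*

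*(i) the $X_i$ are i.i.d., centered, measurable and separable random fields, and $B:=\max_{i\le n}\|X_i\|_\infty$ satisfies $\mathbb E(B^2)<\infty$;*

*(ii) $\sigma:=\|\sigma_\varepsilon\|_\infty<\infty$, and the $\varepsilon_q$ are i.i.d. with mean $0$, variance $1$ and $\mu_4:=\mathbb E(\varepsilon_1^4)<\infty$;*

*(iii) the $T_q$ are i.i.d. with density $\rho$, and $\|g\|_\rho^2:=\int g^2\rho<\infty$.*

The variable $B$ is called $B_{n,X}$ in [8]. As there, we put $M_3=\mathbb E[X_1^2(T_1)]$ and $\|h\|_N^2=N^{-1}\|h(\mathbf T)\|^2$.

Let $S_1\subset S_2\subset\cdots$ be linear spaces of bounded measurable functions on $\mathcal T$, with dimensions $D_m=m^d$. In [8] they are the isotropic tensorized spaces $S_{m\mathbf 1_d}$. Let the vector $\phi_m(t)\in\mathbb R^{D_m}$ list the values at $t$ of a basis of $S_m$ that is orthonormal in $\mathbb L^2(\mathcal T,dt)$. Define
$$
L(m)=\sup_{t\in\mathcal T}\|\phi_m(t)\|^2\ge D_m,\qquad \widehat\Psi_m=\frac1N\sum_{q=1}^N\phi_m(T_q)\phi_m(T_q)^\top,\qquad \Psi_m=\mathbb E(\widehat\Psi_m).
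$$
The estimator $\widehat g_m$ minimizes $\gamma_N(h)=N^{-1}\|\mathbf Y-h(\mathbf T)\|^2$ over $h\in S_m$.

### 2.2 Procedure and adaptive bound

Put
$$
c_5=\frac{3\log(3/2)-1}{12}<\frac1{48},\qquad \theta=\frac{\log N}{c_5N}.
$$
The two collections of models of [8, (27)–(28)] are
$$
\mathcal M_N=\big\{m\le N:\ L(m)(\|\Psi_m^{-1}\|_{\rm op}\vee1)\le 1/\theta\big\},
$$
$$
\widehat{\mathcal M}_N=\big\{m\le N:\ L(m)(\|\widehat\Psi_m^{-1}\|_{\rm op}\vee1)\le 2/\theta\big\}.
$$
The selected model is
$$
\widehat m\in\arg\min_{m\in\widehat{\mathcal M}_N}\{\gamma_N(\widehat g_m)+\mathrm{pen}(m)\},\qquad \mathrm{pen}(m)=\kappa\,(B^2+\sigma^2)\frac{m^d}{N}. \tag{2}
$$
If $\widehat{\mathcal M}_N$ is empty, we set $\widehat g_{\widehat m}=0$.

**Theorem 1.** *Under Assumption 1, for every $\kappa\ge64$,*
$$
\mathbb E\big(\|\widehat g_{\widehat m}-g\|_N^2\big)\le 4\inf_{m\in\mathcal M_N}\Big\{\inf_{h\in S_m}\|h-g\|_\rho^2+\kappa\big(\mathbb E(B^2)+\sigma^2\big)\frac{m^d}N\Big\}+96M_3\frac{\sum_{i=1}^nN_i^2}{N^2}+\frac{R_N}{N},
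$$
*where*
$$
R_N=576\,\mathbb E(B^2)+16\mu_4\sigma^2\log_2(2N)+\|g\|_\rho^2+M_3+\sigma^2 .
$$

**Remark 1** (Comparison with [8, Theorem 3]). That theorem has the same infimum, multiplied by a numerical constant, and the remainder
$$
C'\Big(\frac{\sum_iN_i^2}{N^2}+\frac{\mathbb E(B^2)+\log^2N}{N}\Big).
$$
There $C'$ depends on $\mathbb E[g^4(T_1)]$, $\mu_4$, $\sigma$, $M_3$ and a lower bound $\rho_0$ for $\rho$. Its hypotheses imply Assumption 1. Since $\|g\|_\rho^4\le\mathbb E[g^4(T_1)]$ and $1\le\log_2(2N)\le5\log^2N$, Theorem 1 contains it in full. The threshold $64$ is the one given in the proof in [8].

**Remark 2.** Theorem 1 is slightly stronger than the original. The term $\log^2N$ becomes $\log N$, and the conditions $0<\rho_0\le\rho\le\rho_1<\infty$, $L(m)\le m^d$ and $\mathbb E[g^4(T_1)]<\infty$ are not used. The lower bound on $\rho$ and the bound on $L(m)$ remain useful for deriving rates, because they ensure that $\mathcal M_N$ is large.

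## 3 Proofs

### 3.1 Definitions and three lemmas

Let $F_q$ be the field attached to observation $q$, so that $F_q=X_i$ when $q$ stands for $(i,j)$. Put
$$
\bar X=\frac1N\sum_{q=1}^NF_q=\sum_{i=1}^n\frac{N_i}NX_i .
$$
The error vector $\mathbf u=\mathbf Y-g(\mathbf T)$ splits as
$$
\mathbf u=\boldsymbol\xi+\bar{\boldsymbol\varepsilon}+\bar X(\mathbf T),\qquad \xi_q=F_q(T_q)-\bar X(T_q),\qquad \bar\varepsilon_q=\sigma_\varepsilon(T_q)\varepsilon_q. \tag{3}
$$
The fields are independent and centered, so
$$
\mathbb E\big(\|\bar X\|_N^2\big)=M_3\frac{\sum_iN_i^2}{N^2}. \tag{4}
$$

As $2/\theta\le N$, both collections of models lie in $\mathcal K=\{k\ge1:D_k\le N\}$. For $\mathbf t\in\mathcal T^N$, let $P_k(\mathbf t)$ be the orthogonal projection of $\mathbb R^N$ onto $\{h(\mathbf t):h\in S_k\}$. Its rank is at most $D_k$. For $c\ge0$ and $v\in\mathbb R^N$, define
$$
Z_c(\mathbf t,v)=\max_{k\in\mathcal K}\big(\|P_k(\mathbf t)v\|^2-cD_k\big)_+ .
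$$
This function is convex in $v$. It is also unchanged when the same permutation is applied to the coordinates of $\mathbf t$ and of $v$, because permuting coordinates is an isometry of $\mathbb R^N$. We write $P_k$ for $P_k(\mathbf T)$.

The following lemmas hold under Assumption 1.

**Lemma 1.** $\ \mathbb E\,Z_{16B^2}(\mathbf T,\boldsymbol\xi)\le72\,\mathbb E(B^2)$.

**Lemma 2.** $\ \mathbb E\,Z_{4\sigma^2}(\mathbf T,\bar{\boldsymbol\varepsilon})\le\frac12\mu_4\sigma^2\log_2(2N)$.

**Lemma 3.** *If $m\in\mathcal M_N$, then $\mathbb P(m\notin\widehat{\mathcal M}_N\mid T_q)\le1/N$ for each $q$.*

Lemma 1 is the one that deals with the dependence. The other two are proved in Section 4.

*Proof of Lemma 1.* Condition on the fields. Then the $F_q$ are fixed functions bounded by $B$, and the $T_q$ are still i.i.d. We may assume $B>0$, and we write $Z=Z_{16B^2}$.

*Pairing.* Read the indices modulo $N$. For $s\in\{1,\dots,N\}$, define $\Delta^s(\mathbf t)\in\mathbb R^N$ by
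$$
\Delta^s_q(\mathbf t)=F_q(t_q)-F_{s-q}(t_q).
$$
For fixed $q$, the index $s-q$ takes each value once as $s$ varies. Hence $\boldsymbol\xi=N^{-1}\sum_s\Delta^s(\mathbf T)$. By convexity, it suffices to prove $\mathbb E\,Z(\mathbf T,\Delta^s(\mathbf T))\le72B^2$ for each $s$. Fix $s$ and drop the superscript.

*Exchanging.* The sets $O=\{q,s-q\}$ partition the indices into blocks of size one or two. Give the blocks independent uniform signs, independent of $\mathbf T$, and let $\eta_q$ be the sign of the block containing $q$. Set $\pi(q)=q$ if $\eta_q=1$, and $\pi(q)=s-q$ otherwise. Then $\pi$ is an involution, and $\mathbf T'=(T_{\pi(q)})_q$ has the same law as $\mathbf T$. Moreover,
$$
T'_{\pi(q)}=T_q,\qquad \Delta_{\pi(q)}(\mathbf T')=F_{\pi(q)}(T_q)-F_{s-\pi(q)}(T_q)=\eta_q\Delta_q(\mathbf T)=:\zeta_q .
$$
The permutation invariance of $Z$ therefore gives
$$
\mathbb E\,Z(\mathbf T,\Delta(\mathbf T))=\mathbb E\,Z(\mathbf T',\Delta(\mathbf T'))=\mathbb E\,Z(\mathbf T,\boldsymbol\zeta). \tag{5}
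$$

*Integrating the signs.* Now fix $\mathbf T$ as well, so that the $P_k$ are fixed. On each block, $\sum_{q\in O}\Delta_q(\mathbf T)^2\le8B^2$. By $\cosh x\le e^{x^2/2}$ and the Cauchy–Schwarz inequality, for all $w\in\mathbb R^N$,
$$
\mathbb E_\eta\, e^{\langle w,\boldsymbol\zeta\rangle}=\prod_O\cosh\Big(\sum_{q\in O}w_q\Delta_q(\mathbf T)\Big)\le e^{4B^2\|w\|^2}.
$$
Take $w=P_kG/(4B)$, where $G$ is an independent standard Gaussian vector in $\mathbb R^N$, and integrate both sides over $G$. This yields
$$
\mathbb E_\eta\exp\Big(\frac{\|P_k\boldsymbol\zeta\|^2}{32B^2}\Big)\le\mathbb E_G\exp\Big(\frac{\|P_kG\|^2}{4}\Big)\le2^{D_k/2}.
$$
Finally, apply $x_+\le e^{x-1}$ to $x=\|P_k\boldsymbol\zeta\|^2/(32B^2)-D_k/2$, and sum over $k$. The $D_k$ are distinct positive integers, so
$$
\mathbb E_\eta\, Z(\mathbf T,\boldsymbol\zeta)\le\frac{32B^2}{e}\sum_{D\ge1}\Big(\frac2e\Big)^{D/2}\le72B^2 .
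$$
With (5), this proves the lemma. □

### 3.2 Risk bound for the selected estimator

*Proof of Theorem 1.* If $\mathcal M_N$ is empty there is nothing to prove. Otherwise fix $m\in\mathcal M_N$ and $h\in S_m$, and set
$$
\Lambda=\{m\in\widehat{\mathcal M}_N\},\quad \lambda=\kappa(B^2+\sigma^2),\quad a=\|\widehat g_{\widehat m}(\mathbf T)-g(\mathbf T)\|,\quad b=\|h(\mathbf T)-g(\mathbf T)\|.
$$

*Bound on $\Lambda$.* Let $k=m\vee\widehat m\in\mathcal K$. Then $\widehat g_{\widehat m}-h\in S_k$ and $D_k\le D_m+D_{\widehat m}$. By (2), $\gamma_N(\widehat g_{\widehat m})+\mathrm{pen}(\widehat m)\le\gamma_N(h)+\mathrm{pen}(m)$. Expanding the squares gives
$$
\begin{aligned}
a^2&\le b^2+2\langle\mathbf u,\widehat g_{\widehat m}(\mathbf T)-h(\mathbf T)\rangle+\lambda(D_m-D_{\widehat m})\\
&\le b^2+2\|P_k\mathbf u\|(a+b)+\lambda(2D_m-D_k)\\
&\le \tfrac12a^2+2b^2+2\lambda D_m+3\|P_k\mathbf u\|^2-\lambda D_k .
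\end{aligned}
$$
Since $\frac14+\frac1{16}+\frac1{48}=\frac13$, the decomposition (3) and the Cauchy–Schwarz inequality give
$$
3\|P_k\mathbf u\|^2\le4\|P_k\boldsymbol\xi\|^2+16\|P_k\bar{\boldsymbol\varepsilon}\|^2+48\|\bar X(\mathbf T)\|^2 .
$$
For $\kappa\ge64$ we have $\lambda\ge4\cdot16B^2+16\cdot4\sigma^2$. Hence
$$
a^2\mathbf 1_\Lambda\le4b^2+4\lambda D_m+8Z_{16B^2}(\mathbf T,\boldsymbol\xi)+32Z_{4\sigma^2}(\mathbf T,\bar{\boldsymbol\varepsilon})+96\|\bar X(\mathbf T)\|^2. \tag{6}
$$

*Bound on $\Lambda^c$.* In all cases $\widehat g_{\widehat m}(\mathbf T)=P\mathbf Y$ for an orthogonal projection $P$, possibly zero. Thus
$$
a^2=\|(\mathrm{Id}-P)g(\mathbf T)\|^2+\|P\mathbf u\|^2\le\sum_{q=1}^N\{g^2(T_q)+u_q^2\}.
$$
The event $\Lambda$ depends only on the design, so it is independent of $u_q$ given $T_q$. By Lemma 3,
$$
\mathbb E(a^2\mathbf 1_{\Lambda^c})\le\frac1N\sum_{q=1}^N\mathbb E\{g^2(T_q)+u_q^2\}=\|g\|_\rho^2+M_3+\sigma^2. \tag{7}
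$$

Take expectations in (6), using $\mathbb E(b^2)=N\|h-g\|_\rho^2$, Lemmas 1 and 2, and (4). Add (7), divide by $N$, and take the infimum over $h$ and $m$. □

**Remark 3** (Common design). The adaptive bound for a common design of $J$ points, [8, Theorem 1], needs none of the lemmas. After averaging over the $n$ realizations, the error vector $\mathbf u\in\mathbb R^J$ satisfies $\mathbb E\|\mathbf u\|^2/J\le(\sigma^2+\sup_t\mathbb E[X_1^2(t)])/n$. For any nonnegative penalty, expanding the squares as above gives $a^2\le b^2+2\|\mathbf u\|(a+b)+J\,\mathrm{pen}(m)$. Hence $a^2\le3b^2+2J\,\mathrm{pen}(m)+8\|\mathbf u\|^2$. Dividing by $J$ and taking expectations proves that theorem with $\kappa_0=0$ and $C'=8$.

## 4 Appendix: proofs of technical lemmas

*Proof of Lemma 2.* We may assume $\sigma>0$. Condition on $\mathbf T$ and fix $k\in\mathcal K$. Then $\|P_k\bar{\boldsymbol\varepsilon}\|^2=\sum_{q,r}A_{qr}\varepsilon_q\varepsilon_r$, where $A_{qr}=\sigma_\varepsilon(T_q)[P_k]_{qr}\sigma_\varepsilon(T_r)$. Since $P_k$ is an orthogonal projection,
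$$
\operatorname{Tr}A\le\sigma^2D_k,\qquad \sum_{q,r}A_{qr}^2\le\sigma^4D_k .
$$
The variables $\varepsilon_q^2-1$ and $\varepsilon_q\varepsilon_r$ ($q<r$) are centered and pairwise uncorrelated. So $\|P_k\bar{\boldsymbol\varepsilon}\|^2$ has mean $\operatorname{Tr}A$ and variance
$$
(\mu_4-1)\sum_qA_{qq}^2+2\sum_{q\ne r}A_{qr}^2\le2\mu_4\sigma^4D_k .
$$
Apply $(x-c)_+\le x^2/(4c)$ with $x=\|P_k\bar{\boldsymbol\varepsilon}\|^2-\operatorname{Tr}A$ and $c=\sigma^2D_k$. We get
$$
\mathbb E\big(\|P_k\bar{\boldsymbol\varepsilon}\|^2-2\sigma^2D_k\big)_+\le\tfrac12\mu_4\sigma^2. \tag{8}
$$
Group the elements of $\mathcal K$ by the value of $\lfloor\log_2D_k\rfloor$. There are at most $\log_2(2N)$ groups. If $k^*$ is the largest element in the group of $k$, then $S_k\subset S_{k^*}$ and $D_{k^*}\le2D_k$. Therefore
$$
\|P_k\bar{\boldsymbol\varepsilon}\|^2-4\sigma^2D_k\le\|P_{k^*}\bar{\boldsymbol\varepsilon}\|^2-2\sigma^2D_{k^*}.
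$$
Summing (8) over the largest elements of the groups proves the lemma. □

The last proof follows the method of [1]. It uses the Golden–Thompson inequality [11, 18]: *for real symmetric matrices $U$ and $V$ of the same size, $\operatorname{Tr}e^{U+V}\le\operatorname{Tr}(e^Ue^V)$.*

*Proof of Lemma 3.* The matrices $W_r=\phi_m(T_r)\phi_m(T_r)^\top/L(m)$ are independent and satisfy $0\preceq W_r\preceq\mathrm{Id}$. Since $m\in\mathcal M_N$, we have $\mathbb E(W_r)\succeq\theta\,\mathrm{Id}$ and $\theta\le1/L(m)\le1$.

If $m\notin\widehat{\mathcal M}_N$, then $L(m)\|\widehat\Psi_m^{-1}\|_{\rm op}>2/\theta$. In that case $W=\sum_rW_r$ has an eigenvalue below $N\theta/2$, and so $\operatorname{Tr}e^{-W}\ge e^{-N\theta/2}$.

By convexity, $e^{-x}\le1-5x/8$ on $[0,1]$. Hence $\mathbb E(e^{-W_r})\preceq e^{-5\theta/8}\,\mathrm{Id}$. For any fixed symmetric matrix $H$, the Golden–Thompson inequality then gives
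$$
\mathbb E\operatorname{Tr}e^{-H-W_r}\le\operatorname{Tr}\big(e^{-H}\,\mathbb E(e^{-W_r})\big)\le e^{-5\theta/8}\operatorname{Tr}e^{-H}.
$$
Apply this successively to the $N-1$ indices $r\ne q$, and note that $\operatorname{Tr}e^{-W_q}\le D_m\le N$. By Markov's inequality,
$$
\mathbb P(m\notin\widehat{\mathcal M}_N\mid T_q)\le Ne^{N\theta/2-5(N-1)\theta/8}\le Ne^{1-N\theta/8}.
$$
Since $N\theta\ge48\log N$ and $N\ge2$, the right-hand side is at most $eN^{-5}\le1/N$. □
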